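# Closing Numbers of Activation Functions and their Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Lau et al. (2024) introduced the *closing number*, the least number of classifiers whose intersection has finite, non-zero volume. In $\mathbb R^n$ it is $n$ for equality separators and $n+1$ for halfspace separators, and they read it as the number of neurons a layer needs. We ask which other values are possible. An output neuron adds its inputs rather than intersecting them, and we find the exact number of hidden neurons it needs, in every dimension and for every *tame* activation. This class contains all continuous piecewise formulas in powers, exponentials and logarithms. Unless the activation is affine, the answer is $n$, $n+1$, or $n+\lceil n/m\rceil$ for an integer $m$ that depends only on the activation. Every $m$ occurs, even among increasing activations. The lower bound comes from Tverberg's theorem. We also classify closing numbers without tameness: for bounded activations, and for the original definition with arbitrary label sets, the finite sequences that occur are exactly the strictly increasing subadditive ones.

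## 1 Introduction

**Closing a region with an output neuron.** A neuron with an increasing activation fires on a halfspace, and $n+1$ halfspaces enclose a simplex. It is tempting to conclude that a layer of $n+1$ such neurons can always enclose a region. This conclusion fails:

> A layer of neurons with a smooth, increasing activation may need $2n$ of them to close a region.

Consider the plane. Three $\tanh$ neurons with normals $120^\circ$ apart enclose a rounded triangle. Now replace $\tanh$ by $\operatorname{arsinh}$, which has a similar shape but grows logarithmically. At distance $R$ in direction $\mathbf u$, the weighted sum of the neurons is about $\log R\sum_i a_i\operatorname{sgn}(\mathbf w_i^T\mathbf u)$. This is odd in $\mathbf u$, so rejecting one direction means accepting the opposite one. The term must cancel between parallel neurons, and four neurons are needed.

**Anomaly detection** is where closed regions matter. A detector whose normal region has infinite volume accepts inputs arbitrarily far from its training data (Scheirer et al., 2013). Lau et al. (2024) therefore propose choosing layer widths by closing numbers: $n$ for semi-local activations such as the bump, and $n+1$ for global ones such as the sigmoid. In both cases, one more input dimension costs one more neuron. We ask whether this is a general law, and if not, what replaces it.

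**Contributions.**

- We compute the closing number of every tame activation in every dimension (Theorem 2.5). Apart from affine activations, the cost per dimension can only be $2,\frac32,\frac43,\dots$ or $1$, and a test on functions of one variable decides which.
- We determine all sequences of closing numbers of bounded activations and of linear predictors with arbitrary label sets (Theorem 2.6). Here the cost per dimension can be any real number $\gamma\ge1$.

## 2 Closing numbers: from intersections to activations

Following Lau et al. (2024), we call a decision region *closed* if its volume is finite and non-zero. Their definition, applied to linear predictors, is the following.

**Definition 2.1.** For a measurable *label set* $S\subseteq\mathbb R$, let $CN_n(S)$ be the least $k$ for which some region
$$\{\mathbf x\in\mathbb R^n:\ \mathbf w_i^T\mathbf x+b_i\in S\text{ for }i=1,\dots,k\}$$
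is closed.

They prove that $CN_n([-\epsilon,\epsilon])=n$ and $CN_n([0,\infty))=n+1$. For a layer followed by an output neuron, the corresponding quantity is this.

**Definition 2.2.** For a continuous activation $\sigma:\mathbb R\to\mathbb R$, let $CN_n(\sigma)$ be the least $k$ for which some network
$$f(\mathbf x)=\sum_{i=1}^k a_i\,\sigma(\mathbf w_i^T\mathbf x+b_i),\qquad \mathbf x\in\mathbb R^n,\tag{1}$$
has a closed decision region $\{f>t\}$.

All weights and the threshold $t$ are arbitrary reals, so regions $\{f<t\}$ are covered too. If no $k$ works, as for affine $\sigma$, the closing number is $\infty$.

### 2.1 Tame activations

Place the normals of $q+1$ neurons at the vertices of a regular simplex centered at the origin, with common bias $b$. Moving toward a vertex raises one pre-activation by $qz$ and lowers the others by $z$. The sum of the neurons is then
$$D_{q,b}(z)=\sigma(b+qz)+q\,\sigma(b-z).$$

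**Definition 2.3.** A continuous $\sigma$ is *tame* if:

- **(T1)** for some $R$, it has a continuous, monotone derivative on each of $(-\infty,-R]$ and $[R,\infty)$;
- **(T2)** for every integer $q\ge1$ and real $b$, the function $D_{q,b}$ has limits in $[-\infty,\infty]$ at both ends.

Both conditions hold for continuous functions definable in an o-minimal expansion of the real field (van den Dries, 1998). This includes every continuous function given on finitely many intervals by formulas in arithmetic operations, real powers, $\exp$, $\log$, $\arctan$ and $\operatorname{erf}$ (Speissegger, 1999).

**Definition 2.4.** The activation $\sigma$ is *peaked* if some set $\{\sigma>t\}$ or $\{\sigma<t\}$ is non-empty and bounded. It *tilts at order $q$* if there is a sign $\varepsilon\in\{1,-1\}$ such that, for every $b$,
$$\varepsilon D_{q,b}(+\infty)=+\infty\quad\text{and}\quad\varepsilon D_{q,b}(-\infty)=-\infty.$$
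Its *index* $m$ is one less than the least order at which it tilts, and is $\infty$ if it never tilts.

Since $D_{1,b}$ is even, $m\ge1$. A peaked activation is bounded on one side, so it never tilts.

**Theorem 2.5.** *Let $\sigma$ be tame and not affine, with index $m$. For every $n\ge1$,*
$$CN_n(\sigma)=\begin{cases}n&\text{if }\sigma\text{ is peaked},\\ n+1&\text{if }\sigma\text{ is not peaked and }m=\infty,\\ n+\lceil n/m\rceil&\text{if }m<\infty.\end{cases}$$
*In each case, this many neurons can produce a non-empty bounded region.*

The proof is in Appendix B, and the idea is as follows. A simplex of neurons closes up to $m$ dimensions, so splitting the coordinates into blocks of size $m$ costs one extra neuron per block. With fewer extra neurons, Tverberg's theorem finds $m+2$ directions along which every neuron behaves as in a simplex that is one dimension too large. Summed over these directions, the output diverges, which forces infinite volume.

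### 2.2 Arbitrary activations and label sets

Slicing a closed region shows that closing numbers increase strictly with $n$. Taking products shows that they are subadditive. Without tameness, nothing else is true of them.

**Theorem 2.6.** *For a sequence $(N_n)_{n\ge1}$ of positive integers, the following are equivalent.*

1. *$N_{n+1}>N_n$ and $N_{n+l}\le N_n+N_l$ for all $n,l\ge1$.*
2. *Some measurable label set $S$ has $CN_n(S)=N_n$ for all $n$.*
3. *Some bounded continuous activation $\sigma$ has $CN_n(\sigma)=N_n$ for all $n$.*

Examples are $n+\lceil\sqrt n\rceil$ and $\lceil\gamma n\rceil$ for real $\gamma\ge1$. In particular, Theorem 2.5 is false without tameness. The proof is in Appendix C. It fixes one generic system of $N_n$ neurons in each dimension, then adds distant intervals to $S$ that open up every smaller system and leave the fixed ones closed.

### 2.3 Related works

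The closest work is Lau et al. (2024), which builds on the bump activations of Flake (1993). For sigmoidal and other monotone activations, width at most $n$ is known to force unbounded regions or level sets, even in deep networks (Gori & Scarselli, 1998; Johnson, 2019; Beise et al., 2021). Ren & Lim (2026) give a related width bound for all continuous monotone activations. These lower bounds stop at $n+1$. We know of no earlier bound above $n+1$ for closing a region, and no earlier classification.

Our lower bound uses Tverberg's theorem (1966) in a conic form, a kind of statement studied by Roudneff (2001). Our upper bound uses the familiar device of reducing a sum of half-convex functions to the case where all variables but one are equal (see Cîrtoaje & Baiesu, 2011). The construction for Theorem 2.6 is in the spirit of scale-by-scale constructions of sets avoiding linear patterns (Keleti, 2008).

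## 3 Applications

Table 1 applies Theorem 2.5. Every activation below the first row is monotone, so its neurons fire on halfspaces. Locality therefore does not determine the closing number.

*Table 1: Closing numbers of activations with inputs from $\mathbb R^n$.*

| Activation | Type | $CN_n(\sigma)$ |
|---|---|---|
| Gaussian bump, GELU, SiLU | peaked | $n$ |
| Sigmoid, tanh, ReLU, leaky ReLU, ELU, softplus | $m=\infty$ | $n+1$ |
| Leaky power $\sigma_{p,\alpha}$ | $m=\lfloor\alpha^{-1/\lvert p-1\rvert}\rfloor$ | $n+\lceil n/m\rceil$ |
| $z^3$, $\sinh$, $\operatorname{arsinh}$ | $m=1$ | $2n$ |

**Common activations.** GELU and SiLU dip below both of their limits, so they are peaked and close with as few neurons as the bump. In the second row, $D_{q,0}$ is bounded below, so there is no tilt. This confirms the widths that Lau et al. (2024) suggest for the bump, the sigmoid and ReLU. In the last row, $\sigma(b+2z)+2\sigma(b-z)$ tends to opposite infinities at the two ends, with signs independent of $b$.

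**Leaky powers.** For $p>0$, $p\ne1$ and $0<\alpha\le1$, let $\sigma_{p,\alpha}(z)$ be $z^p$ for $z\ge0$ and $-\alpha|z|^p$ for $z<0$. As $z\to+\infty$,
$$D_{q,b}(z)=(q^p-\alpha q+o(1))\,z^p,\qquad D_{q,b}(-z)=(q-\alpha q^p+o(1))\,z^p,$$
with no error term when $b=0$. The two coefficients have a non-negative sum. Hence there is a tilt exactly when one of them is negative, that is, when $\alpha q^{|p-1|}>1$. This gives the index in Table 1. Taking $p=2$ and $\alpha=1/m$ shows that every index occurs.

**How often closing happens.** For $z^3$, $\operatorname{arsinh}$ and $\sigma_{p,1}$, the parameters that close a region have measure zero at every width. Indeed, as $R\to\infty$, the ratio $\sigma(Rz+b)/\sigma(R)$ converges locally uniformly on $z\ne0$ to an odd, nowhere vanishing function $\psi$. For almost all parameters, $\sum_i a_i\psi(\mathbf w_i^T\mathbf u)$ is then positive near $\mathbf u=\mathbf e_1$ or near $\mathbf u=-\mathbf e_1$. The decision region contains the far part of an open cone.

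**Equality separation at the output.** For $n\ge2$ and bounded regions, an equality separator at the output saves no neurons. If $\{|f-c|<\epsilon\}$ is non-empty and bounded, then $f$ stays on one side of the margin outside a large ball, because that exterior is connected. So $\{f<c+\epsilon\}$ or $\{f>c-\epsilon\}$ is non-empty and bounded, and Theorem 2.5 applies.

**Limitations/Extensions.** Our results concern one hidden layer and say nothing about which regions training finds. The activations built for Theorem 2.6 are artificial. We do not know whether depth always lowers the required width to $n+1$ when the index is finite.

## 4 Conclusion

The closing numbers $n$ and $n+1$ belong to a discrete family. For a non-affine tame activation, the only other possibilities are $n+\lceil n/m\rceil$, and no arrangement of neurons does better than simplices on separate blocks of coordinates. For general bounded activations and label sets, strict growth and subadditivity are the only constraints.

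## Appendix contents

1. Appendix A proves the slicing and product properties used for both theorems.
2. Appendix B proves Theorem 2.5.
3. Appendix C proves Theorem 2.6.

## A Slices and products

**Lemma A.1.** *For every label set and every continuous activation, $CN_{n+1}\ge CN_n+1$. In particular, $CN_n\ge n$.*

*Proof.* Suppose $k$ neurons close a region in $\mathbb R^{n+1}$. One of them has $\mathbf w_i\ne\mathbf 0$. By Fubini's theorem, some hyperplane orthogonal to $\mathbf w_i$ meets the region in a set of finite, non-zero $n$-dimensional volume. Neuron $i$ is constant there, so the other $k-1$ neurons define this slice. ∎

**Lemma A.2.** *Let $f$ and $g$ be continuous and bounded above, with $\{f>t\}$ and $\{g>t'\}$ non-empty. Then $f(\mathbf x)+g(\mathbf y)$ has a non-empty decision region inside $\{f>t\}\times\{g>t'\}$.*

*Proof.* Put $M=\sup f$, $M'=\sup g$ and $\delta=\min(M-t,M'-t')>0$. The region $\{f+g>M+M'-\delta\}$ is non-empty, and on it $f>M-\delta$ and $g>M'-\delta$. ∎

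Decision regions of networks are open, so non-empty ones have non-zero volume. A network with a bounded decision region is bounded above.

## B Proof of Theorem 2.5: tame activations

We must show that $CN_n(\sigma)$ is $n$ for peaked $\sigma$, and otherwise $n+1$ or $n+\lceil n/m\rceil$ according to the index. Lemma B.1 gives the lower bound and Lemma B.2 gives the upper bound.

### B.1 Lower bound

**Lemma B.1.** *Suppose a continuous $\sigma$ tilts at order $q$, and a network (1) with $k$ neurons has a closed region $\Omega=\{f>t\}$ in $\mathbb R^n$. Then $n\le(q-1)(k-n)$.*

We use Tverberg's theorem: any family of at least $(d+1)q+1$ points in $\mathbb R^d$, with repetitions allowed, can be split into $q+1$ subfamilies whose convex hulls share a point.

*Proof.* We may discard neurons with $a_i=0$. Define $W:\mathbb R^n\to\mathbb R^k$ by $(W\mathbf x)_i=\operatorname{sgn}(a_i)\,\mathbf w_i^T\mathbf x$. This map is injective, since otherwise $\Omega$ is a union of parallel lines and has volume $0$ or $\infty$. Put $r=k-n$, and let $\pi:\mathbb R^k\to\mathbb R^r$ be linear with kernel $\operatorname{range}W$. Suppose for contradiction that $n>(q-1)r$, that is, $k\ge qr+1$.

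**Step 1: there are non-negative vectors $\mathbf v_0,\dots,\mathbf v_q\in\mathbb R^k$, not all zero, with disjoint supports and equal images under $\pi$.**

If $\ker\pi$ contains a non-zero non-negative vector, take it as $\mathbf v_0$ and let the others be zero. This covers $r=0$.

Otherwise the convex hull of $\pi(\mathbf e_1),\dots,\pi(\mathbf e_k)$ misses the origin, so some linear functional is positive on all these points. After scaling by positive factors, they lie in an affine hyperplane of dimension $r-1$. Tverberg's theorem splits them into $q+1$ groups whose convex hulls share a point. The coefficients expressing this point in each group, multiplied by the scaling factors, form the vectors $\mathbf v_j$.

**Step 2: directions along which the output diverges.**

Put $\boldsymbol\lambda=\mathbf v_0+\dots+\mathbf v_q$. Each vector $(q+1)\mathbf v_j-\boldsymbol\lambda$ lies in $\ker\pi$, so it equals $W\mathbf u_j$ for some $\mathbf u_j\in\mathbb R^n$. The supports are disjoint, so for each $i$ the number $(W\mathbf u_j)_i$ is $q\lambda_i$ for one $j$ and $-\lambda_i$ for the other $q$. Therefore, for all $\mathbf x$ and $s$,
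$$\sum_{j=0}^q f(\mathbf x+s\mathbf u_j)=\sum_{i=1}^k a_i\,D_{q,\ \mathbf w_i^T\mathbf x+b_i}\big(\operatorname{sgn}(a_i)\,\lambda_i s\big).\tag{2}$$
Let $\varepsilon$ be the sign of the tilt, and let $\varepsilon s\to+\infty$. Terms with $\lambda_i=0$ are constant. Terms with $\lambda_i>0$ tend to $+\infty$ for either sign of $a_i$, and there is at least one. So (2) tends to $+\infty$ for every $\mathbf x$.

**Step 3: infinite volume.**

Once (2) exceeds $(q+1)t$, some $\mathbf x+s\mathbf u_j$ lies in $\Omega$. Hence the indicator of $\bigcup_j(\Omega-s\mathbf u_j)$ tends to $1$ at every point. Fatou's lemma gives $\mathrm{Vol}(\mathbb R^n)\le(q+1)\mathrm{Vol}(\Omega)$, a contradiction. ∎

### B.2 Upper bound

**Lemma B.2.** *If $\sigma$ is tame, not affine, and does not tilt at order $q$, then $q+1$ neurons produce a non-empty bounded region in $\mathbb R^q$.*

*Proof.* Put
$$F(\mathbf c)=\sum_{j=0}^q\sigma(c_j),\qquad H_b=\Big\{\mathbf c\in\mathbb R^{q+1}:\sum_jc_j=(q+1)b\Big\}.$$
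On $H_b\cong\mathbb R^q$, the function $F$ is a network with $q+1$ neurons. We find $b$ and $t$ for which $\{F<t\}\cap H_b$ or $\{F>t\}\cap H_b$ is non-empty and bounded.

This goal and the hypotheses are unaffected if we negate $\sigma$, reflect or translate its argument, or add an affine function. By (T1), both $\sigma$ and $\sigma'$ have limits in $[-\infty,\infty]$ at each end.

**Case 1: $\sigma$ plus some linear function is bounded on one side.**

Normalize so that $\inf\sigma=0$. If both limits of $\sigma$ are $0$, then $\sigma$ is bounded and non-constant, and we replace it by $\sup\sigma-\sigma$. After a reflection, we may thus assume $\sigma(+\infty)>0$.

Choose $0<t<\sigma(+\infty)$, and $b$ with $(q+1)\sigma(b)<t$. The set $\{F<t\}\cap H_b$ contains $(b,\dots,b)$. On this set every $\sigma(c_j)<t$, so all coordinates are bounded above. Their sum is fixed, so the set is bounded.

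**Reduction of the other cases.** If $\sigma'(-\infty)\ne\sigma'(+\infty)$, subtracting a linear function of intermediate slope leads to Case 1. So the two limiting slopes agree, and we normalize them to be $0$ or $+\infty$. Outside Case 1, $\sigma$ is unbounded above and below, so we may also assume $\sigma(\pm\infty)=\pm\infty$.

Replacing $\sigma(z)$ by $-\sigma(-z)$ preserves these normalizations and turns $D_{q,b}(z)$ into $-D_{q,-b}(-z)$. We call this replacement the *flip*.

For $\mathbf c\in H_0$, let $X$ be the sum of its positive entries. There are at most $q$ positive entries and at most $q$ negative ones, and the negative ones sum to $-X$. We use two facts about a function $g$ on $[0,\infty)$ with $g(0)=0$, and at most $q$ positive numbers $y_j$ with sum $X$:
$$\sum_jg(y_j)\ge g(X)\ \text{ if $g$ is concave},\qquad\sum_jg(y_j)\ge q\,g(X/q)\ \text{ if $g$ is convex}.\tag{3}$$
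The first follows from $g(y_j)\ge(y_j/X)g(X)$. The second is Jensen's inequality after padding with zeros.

**Case 2: both limiting slopes are $0$.**

There is no tilt with $\varepsilon=-1$. By (T2), some $b$ therefore has $D_{q,b}(+\infty)>-\infty$ or $D_{q,b}(-\infty)<+\infty$. After a flip if needed, and a translation, $D_{q,0}$ is bounded below on $[0,\infty)$.

For large $R$, the derivative $\sigma'$ is non-decreasing on $(-\infty,-R]$ and non-increasing on $[R,\infty)$. Define a continuous $\sigma_0$ by $\sigma_0(0)=0$, with $\sigma_0'=\sigma'$ outside $[-R,R]$ and $\sigma_0'=\max(\sigma'(-R),\sigma'(R))$ inside. Then $\sigma-\sigma_0$ is bounded, and $\sigma_0$ is convex on $(-\infty,0]$ and concave on $[0,\infty)$. By (3), on $H_0$,
$$F(\mathbf c)\ge\sigma_0(X)+q\,\sigma_0(-X/q)-O(1)\ge D_{q,0}(X/q)-O(1).$$
So $F\ge-M$ on $H_0$ for some $M$.

Choose $b$ with $(q+1)\sigma(b)<-M-1$. Given $\mathbf c\in H_b$, subtract $(q+1)b$ from a coordinate of largest absolute value to reach $H_0$. Since $\sigma'\to0$ at both ends, this changes $F$ by $o(1)$ as $\|\mathbf c\|\to\infty$. Hence $\{F<-M-1\}\cap H_b$ is bounded, and it contains $(b,\dots,b)$.

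**Case 3: both limiting slopes are $+\infty$.**

There is no tilt with $\varepsilon=1$. As in Case 2, we may arrange that $D_{q,0}$ is bounded below, this time on $(-\infty,0]$.

For large $R$, the derivative $\sigma'$ is positive outside $[-R,R]$, non-increasing on the left and non-decreasing on the right. Define $\sigma_0$ as before, but with $\sigma_0'=0$ inside $[-R,R]$. It is concave on $(-\infty,0]$ and convex on $[0,\infty)$. By (3), on $H_0$,
$$F(\mathbf c)\ge\sigma_0(-X)+q\,\sigma_0(X/q)-O(1)\ge D_{q,0}(-X/q)-O(1).$$
So $F$ is bounded below on $H_0$.

The continuous function $\sigma(z+1)-\sigma(z)$ tends to $+\infty$ at both ends. Hence $F(\mathbf c+(1,\dots,1))-F(\mathbf c)\to+\infty$ as $\|\mathbf c\|\to\infty$. Thus $F$ tends to $+\infty$ at infinity on $H_1$, and any large $t$ works. ∎

### B.3 Completing the proof

Suppose $\sigma$ is peaked. One neuron gives a non-empty bounded region in $\mathbb R$, so $n$ neurons give one in $\mathbb R^n$ by Lemma A.2. Lemma A.1 shows that this is optimal.

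Suppose $\sigma$ is not peaked. Each non-empty set $\{\sigma>t\}$ or $\{\sigma<t\}$ is then unbounded. It contains a ray, because $\sigma$ is eventually monotone at both ends. So $CN_1(\sigma)\ge2$, and $CN_n(\sigma)\ge n+1$ by Lemma A.1. If $m=\infty$, Lemma B.2 with $q=n$ matches this bound.

If $m<\infty$, Lemma B.1 with $q=m+1$ gives $CN_n(\sigma)\ge n+\lceil n/m\rceil$. For the reverse inequality, split the coordinates into $\lceil n/m\rceil$ blocks of size at most $m$. Apply Lemma B.2 to each block and combine the networks by Lemma A.2. ∎

## C Proof of Theorem 2.6: arbitrary activations and label sets

Statements 2 and 3 each imply statement 1. Strict growth is Lemma A.1. Subadditivity follows from products of regions for label sets, and from Lemma A.2 for bounded activations.

For the converse, fix a strictly increasing, subadditive sequence $(N_n)$. For each $l\ge1$, fix an $N_l\times l$ matrix $\Lambda_l$ whose entries are algebraically independent over $\mathbb Q$. It is injective because $N_l\ge l$. If $L\subseteq\mathbb R^{N_l}$ is a rational subspace of dimension $d$, the induced map $\mathbb R^l\to\mathbb R^{N_l}/L$ has maximal rank, so
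$$\dim(L\cap\operatorname{range}\Lambda_l)=\max(0,\ l+d-N_l).\tag{4}$$

### C.1 Escape directions

Let $W$ be a $k\times n$ matrix with rows $\mathbf w_i^T$, and put
$$V(W,\mathbf u)=\{0,\pm\mathbf w_1^T\mathbf u,\dots,\pm\mathbf w_k^T\mathbf u\}.$$
Call a unit vector $\mathbf u$ a *$j$-escape direction* for $W$ if, for every $l\le j$, no non-zero vector with all entries in $V(W,\mathbf u)$ lies in $\operatorname{range}\Lambda_l$.

**Lemma C.1.** *If $k<N_n$, then $W$ has a $j$-escape direction for every $j$.*

*Proof.* We use strong induction on $n$. Suppose there is no such direction. Then $\mathbb R^n$ is covered by the subspaces $\{\mathbf u:\Theta\mathbf u\in\operatorname{range}\Lambda_l\}$, where $l\le j$ and $\Theta$ runs over the non-zero $N_l\times n$ matrices with rows among $\mathbf 0,\pm\mathbf w_i^T$. There are finitely many of these subspaces, so one is all of $\mathbb R^n$. Fix its $l$ and $\Theta$.

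Let $\rho=\operatorname{rank}\Theta$, so that $1\le\rho\le l$. Let $d$ count the distinct non-zero rows of $\Theta$ up to sign. The range of $\Theta$ lies in a rational subspace of dimension $d$. By (4) and strict growth,
$$d\ge N_l-l+\rho\ge N_\rho.$$
Since $d\le k<N_n$, we get $\rho<n$, which is already impossible if $n=1$.

On $\ker\Theta$, which has dimension $n-\rho$, at least $d$ rows of $W$ vanish. The number remaining is at most $k-d<N_n-N_\rho\le N_{n-\rho}$. By induction, they have a $j$-escape direction in $\ker\Theta$. It is also one for $W$, a contradiction. ∎

### C.2 Constructing the label set

For each $n$ and $1\le k<N_n$, divide the $k\times n$ matrices into finitely many *strata* by fixing the rank of every subset of rows. Each stratum is locally closed, so it is an increasing union of compact sets $Q_1\subseteq Q_2\subseteq\cdots$.

Start with the interval $[-2,2]$. Round $j=1,2,\dots$ treats the set $Q_j$ of each stratum with $n\le j$, as follows.

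For $W\in Q_j$, take a $j$-escape direction $\mathbf u$. Put $V=V(W,\mathbf u)$ and $I=\{i:\mathbf w_i^T\mathbf u=0\}$. Choose $0<\delta\le1$ so small that:

- **(a)** every non-zero element of $V$ has absolute value at least $4\delta$;
- **(b)** for $l\le j$, every non-zero vector in $V^{N_l}$ has sup-norm distance greater than $2\delta$ from $\operatorname{range}\Lambda_l$.

Within the stratum, the common kernel of the rows in $I$ varies continuously. So every $W'$ in a relative neighborhood of $W$ has a unit vector $\mathbf u'$ with
$$(W'\mathbf u')_i=0\ \text{ for }i\in I,\qquad |(W'\mathbf u')_i-(W\mathbf u)_i|<\delta/2\ \text{ for }i\notin I.\tag{5}$$

Finitely many such neighborhoods cover $Q_j$, and we perform one *step* for each. In a step, choose $R\ge j/\delta$ so that all earlier intervals lie in $[-\delta R,\delta R]$, and add the intervals
$$[R(v-2\delta),\ R(v+2\delta)],\qquad v\in V\setminus\{0\}.$$

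Let $S$ be the union of all the intervals. It is symmetric about $0$. By (a), the intervals of round $j$ lie outside $(-2j,2j)$, so the family is locally finite.

**Lemma C.2.** *The set $\Omega_l=\{\mathbf y:\Lambda_l\mathbf y\in S^{N_l}\}$ is a bounded neighborhood of the origin.*

*Proof.* It is a neighborhood of the origin because $[-2,2]\subseteq S$. Let $\mathbf y\in\Omega_l$, and consider the last step, if any, whose intervals contain a coordinate of $\Lambda_l\mathbf y$. With the data of that step, $\Lambda_l\mathbf y/R$ is within $2\delta$ of a non-zero vector in $V^{N_l}$. By (b), the step belongs to a round $j<l$. So all coordinates of $\Lambda_l\mathbf y$ lie in a fixed bounded set, and $\Lambda_l$ is injective. ∎

**Lemma C.3.** *Let $\ell_1,\dots,\ell_k$ be affine functions on $\mathbb R^n$ with $k<N_n$, and let $B$ be a ball. There are a set $I$ of indices and vectors $\mathbf x_j$ with $\|\mathbf x_j\|\to\infty$ such that, for all $\mathbf x\in B$:*

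- *if $i\in I$, then $\ell_i(\mathbf x+\mathbf x_j)=\ell_i(\mathbf x)$;*
- *if $i\notin I$, then $\ell_i(\mathbf x+\mathbf x_j)$ lies in the middle half of one of the added intervals, and its absolute value tends to $\infty$ uniformly on $B$.*

*Proof.* The matrix $W'$ of linear parts lies in the set $Q_j$ of its stratum for all large $j$. So some step of round $j$ supplies $\mathbf u'$ as in (5). Take $\mathbf x_j=R\mathbf u'$. The $\ell_i$ are bounded on $B$ while $\delta R\ge j$, so both claims follow from (5) for large $j$. Finally, pass to a subsequence on which $I$ is constant. ∎

Lemma C.2 gives $CN_n(S)\le N_n$. Suppose fewer neurons define a region of non-zero volume, and let $E$ be a positive-volume part of it inside a ball. By Lemma C.3, the region contains the translates $E+\mathbf x_j$, infinitely many of which are disjoint. Its volume is therefore infinite. This proves statement 2.

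### C.3 Constructing the activation

Take an even continuous $\chi:\mathbb R\to[0,1]$ that vanishes off $S$ and equals $1$ on the middle half of every interval, including $[-2,2]$. Define
$$\sigma(z)=\chi(z)\cos^2\big(e^{z^2}-1\big).$$
The region $\{\mathbf y:\sum_i\sigma((\Lambda_n\mathbf y)_i)>N_n-1\}$ contains the origin and lies in $\Omega_n$. Hence $CN_n(\sigma)\le N_n$.

Output weights can have either sign, so the lower bound needs distant neurons to take high and low values independently. The oscillating factor provides this.

**Lemma C.4.** *Let $\ell_1,\dots,\ell_r$ be non-constant affine functions, no two equal up to sign, with $|\ell_i(\mathbf x_j)|\to\infty$ for each $i$. For $\mathbf x$ uniform in a ball $B$, the vector $\big(\exp(\ell_i(\mathbf x+\mathbf x_j)^2)\big)_{i\le r}$ modulo $2\pi$ converges in distribution to the uniform law on the torus.*

*Proof.* Fix a non-zero $\boldsymbol\nu\in\mathbb Z^r$ and put $\Phi_j(\mathbf x)=\sum_i\nu_i\exp(\ell_i(\mathbf x+\mathbf x_j)^2)$. By Weyl's criterion, it suffices to show that $\int_B\exp(\sqrt{-1}\,\Phi_j)\to0$. Fix a direction $\mathbf e$ along which no $\ell_i$ is constant.

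For $i\ne h$, each function $\ell_i\pm\ell_h$ is either non-constant or a non-zero constant. So for small $\eta>0$, the points of $B$ where some $|(\ell_i\pm\ell_h)(\mathbf x+\mathbf x_j)|<\eta$ have volume $O(\eta)$, uniformly in $j$. The rest of $B$ consists of a bounded number of convex cells. On each cell, the order of the values $|\ell_i|$ is fixed and
$$|\ell_i^2-\ell_h^2|\ge\eta\max(|\ell_i|,|\ell_h|)\to\infty.$$

Among the terms with $\nu_i\ne0$, the one with the largest $|\ell_i|$ therefore dominates both $\partial_{\mathbf e}\Phi_j$ and $\partial_{\mathbf e}^2\Phi_j$. So for large $j$, the derivative $\partial_{\mathbf e}\Phi_j$ is monotone on each segment of a cell in direction $\mathbf e$, and its absolute value tends to $\infty$ uniformly.

Van der Corput's lemma (Stein, 1993, Chapter VIII) bounds $|\int\exp(\sqrt{-1}\,\Phi)|$ over an interval by $3/\min|\Phi'|$ when $\Phi'$ is monotone. The integral over each cell thus tends to $0$. Letting $\eta\to0$ finishes the proof. ∎

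Now let $f=\sum_ia_i\,\sigma\circ\ell_i$ have fewer than $N_n$ neurons, with $\{f>t\}$ non-empty. Since $\sigma$ is even, we may merge neurons until no two $\ell_i$ are equal up to sign. Choose a ball $B$ and $\eta>0$ with $f>t+\eta\sum_i|a_i|$ on $B$, and apply Lemma C.3.

At $\mathbf x+\mathbf x_j$ with $\mathbf x\in B$, the neurons in $I$ keep their values, and the others have $\chi=1$. Call $\mathbf x$ *good* for $j$ if each of the others exceeds $1-\eta$ when $a_i>0$ and is below $\eta$ when $a_i<0$. By Lemma C.4, the good points have volume at least some $c>0$ for all large $j$. Since $0\le\sigma\le1$, each good point satisfies
$$f(\mathbf x+\mathbf x_j)\ge f(\mathbf x)-\eta\sum_i|a_i|>t.$$
So $\{f>t\}$ has volume at least $c$ in each of infinitely many disjoint balls, and is not closed. Hence $CN_n(\sigma)=N_n$, which proves statement 3. ∎
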